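# Collaborative Regret in Grouped Bandits within an Iterated Logarithm of Minimax

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a grouped bandit, groups with overlapping action sets pool their observations. Performance is measured by the *collaborative regret*, the expected regret of the worst-off group. Blanchard and Goyal [BG25] gave an algorithm whose worst-case collaborative regret over $T$ rounds is within a factor $O(\log^2T)$ of the minimax value. We reduce this factor to $O(\sqrt{\log\log N})$, up to an additive $O(\log N(\log\log N)^2)$, where $N$ is the larger of the numbers of arms and groups. Our algorithm, Col-Sieve, runs in polynomial time, and its guarantee holds for every family of action sets and every horizon. We also determine the minimax value to the same precision, through two capacity conditions on the action sets.

## 1 Introduction

A learner in a multi-armed bandit pays for information by playing arms that may be suboptimal. When several populations learn from the same data, it also matters who pays. Baek and Farias [BF24] introduced *grouped bandits* to study this question. Each group $g\in\mathcal G$ is restricted to its own subset $\mathcal A_g$ of the arms $\mathcal A$, and all rewards are public.

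Blanchard and Goyal [BG25] proposed to minimize the largest regret among the groups. The minimax value $\mathcal R_T$ of this objective depends on the whole family $\{\mathcal A_g\}$. They show that their algorithm Col-UCB achieves $O(\mathcal R_T\log^2T)$ when the numbers of arms and groups are polynomial in $T$.

Tuning a confidence radius cannot close this gap. A single group with $k$ arms can achieve $O(\sqrt{kT})$ with no logarithm [AB09], whereas other families force a factor $(\log|\mathcal G|)^{1/2}$ or $(\log|\mathcal A|)^{1/3}$ (Section 3.2). A near-optimal algorithm must therefore pay for a union bound only on those arms where every algorithm has to.

**Our contributions.** We give a polynomial-time algorithm, Col-Sieve, that does so. With $N=\max(|\mathcal A|,|\mathcal G|,16)$, it satisfies (Theorem 1)
$$\sup_{\mathcal I}\mathbb E\Big[\max_{g\in\mathcal G}\mathrm{Reg}_{g,T}\Big]\lesssim \sqrt{\log\log N}\cdot\mathcal R_T+\log N\,(\log\log N)^2 .$$
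The constant is universal, neither loss grows with $T$, and no relation between $N$ and $T$ is assumed. The proof requires lower bounds that capture the logarithmic factors of an arbitrary family. They lead to a quantity $V_T$, defined from the action sets and the horizon alone, which determines $\mathcal R_T$ to the same precision (Theorem 2).

**Related works.** The closest work is [BG25], which to our knowledge contains the best previous bounds for this objective. From it we take the idea of allocating exploration through a program that charges each group its estimated gap, and the idea of making helpers expensive in a lower bound by giving them a much better arm. Our proofs do not use its results. Cooperative bandits with different arm sets are also studied in [YCH+22, MC26], and individual regret with a common arm set in [BLM24].

Avoiding a union bound by retesting ever fewer arms at ever higher confidence goes back to median elimination [EMM06]; see also [HKS20]. Logarithmic factors are known to be necessary when many arms must be identified [KTAS12, ZT22], and [SBC19] studies best-arm identification in overlapping groups. These works count the total number of samples, whereas here each group has its own budget and pays unknown prices. We also adapt three techniques from other areas: random sampling to hit all heavy sets [Cla95], entropy as a bound on the number of iterations [Csi75, WLR06], and counting sets through small containers [KW82].

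**Outline.** Section 2 gives the model and notation. Section 3 presents the algorithm and the theorems, Section 4 explains the proof, and Section 5 concludes. The appendices contain the complete proofs.

## 2 Formal setup and preliminaries

Each set $\mathcal A_g$ has at least two arms, and these sets cover $\mathcal A$. In each of $T$ rounds, every group $g$ pulls an arm $a_g(t)\in\mathcal A_g$. Rewards are independent, their law depends only on the arm, and they are revealed to everyone after the round. The horizon is known.

Let $\mathcal M_S$ be the class of instances with 1-subGaussian rewards and means $\mu_a\in[0,1]$. It contains the unit-variance Gaussian instances $\mathcal M_G$ and the Bernoulli instances $\mathcal M_B$ with such means. Write $\Delta_{g,a}=\max_{b\in\mathcal A_g}\mu_b-\mu_a$ and $\mathrm{Reg}_{g,T}=\sum_{t\le T}\Delta_{g,a_g(t)}$. Following [BG25], define
$$\mathrm{MaxReg}_T(\mathsf{ALG};\mathcal I)=\mathbb E\Big[\max_g\mathrm{Reg}_{g,T}\Big],\qquad \mathcal R_T(\mathcal G;\mathcal M)=\inf_{\mathsf{ALG}}\sup_{\mathcal I\in\mathcal M}\mathrm{MaxReg}_T(\mathsf{ALG};\mathcal I).$$
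We put $L=\lceil\log N\rceil$ and $\lambda=\log\log N\ge1$. The symbol $\lesssim$ hides only universal constants.

**Profiles.** A *profile* of integer height $H\ge4$ is a vector $u\in\{0,\dots,H\}^{\mathcal A}$. It represents estimates of the means on a grid of mesh $1/H$. Given $u$, let
$$u_g^\star=\max_{a\in\mathcal A_g}u_a,\qquad d_{g,a}=u_g^\star-u_a,\qquad B_g=\{a\in\mathcal A_g:d_{g,a}=0\}.$$
We call $B_g$ the *top set* of $g$. A group is *open* if at least two of its arms have $d_{g,a}\le4$, and *closed* otherwise. Let $\mathcal C$ be the union of the top sets of the open groups. Set $\chi_{g,a}=0$ if $g$ is closed and $a$ is its top arm, and $\chi_{g,a}=1$ otherwise.

**Allocations.** An *allocation* is a nonnegative vector $x=(x_{g,a})_{g\in\mathcal G,a\in\mathcal A_g}$, and we write $x_a=\sum_gx_{g,a}$. Let $D=\min(H,L)$, and let $(\xi_a)$ be independent standard exponential variables. The *load* of $x$ at confidence level $\ell\ge1$ is
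$$\mathrm{load}_\ell(x)=\mathbb E\max_g\sum_{a\in\mathcal A_g}x_{g,a}\Big(1+d_{g,a}+\chi_{g,a}\min\big(D,\sqrt{\xi_a/\ell}\big)\Big).$$
The three terms charge for time, for the estimated gap, and for the risk that an arm is worse than it looks. The load is convex, monotone and positively homogeneous. For a set $S$ of arms and a probability distribution $\eta$ on arms, define
$$\mathrm{cost}_\ell(S)=\min\{\mathrm{load}_\ell(x):x_a\ge1\ \forall a\in S\},\qquad \mathrm{cap}_\ell(\eta)=\max\Big\{\sum_a\eta_ax_a:\mathrm{load}_\ell(x)\le1\Big\}.$$
The cost is monotone and subadditive in $S$. The minimax theorem and the definitions give
$$\frac1{\mathrm{cost}_\ell(S)}=\min_{\eta:\,\eta(S)=1}\mathrm{cap}_\ell(\eta),\qquad \eta(S)\le\mathrm{cap}_\ell(\eta)\,\mathrm{cost}_\ell(S),\tag{1}$$
$$\mathrm{cost}_s(S)\le\mathrm{cost}_\ell(S)\le\sqrt{s/\ell}\;\mathrm{cost}_s(S)\qquad\text{for }s\ge\ell.\tag{2}$$

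## 3 Main results

### 3.1 Algorithm description

Col-Sieve consists of *runs*. Each run is based on a guess $R$ of the minimax regret, which is doubled whenever the run aborts. A run has a budget and a target accuracy,
$$W=R^2/T,\qquad \epsilon_R=\sqrt\lambda\,R/T.$$
It maintains optimistic estimates $U_a$ of the means and a *leader* $b_g\in\mathcal A_g$ for each group. A group plays its leader whenever it has no other assignment, and those rewards are ignored.

A run proceeds in *steps*. A step at scale $\epsilon$ uses the profile $u=U/\epsilon$ of height $H=1/\epsilon$ and the levels
$$\ell_i=2^i\ell_0\quad(0\le i\le I),\qquad \ell_0=20\big(\lambda+\log(\epsilon/\epsilon_R)\big),$$
where $I\ge0$ is the least index with $\ell_I\ge\log N$. During the step some arms are *certified*. An open group is *served* once its top set contains an arm certified in this step. An arm is *pending* while it lies in the top set of an unserved open group. A step uses three procedures.

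**Testing a set $S$ at level $\ell$.** Let $n$ be the least power of two with $n\epsilon^2\ge2000\ell$. Let $x$ attain $\mathrm{cost}_\ell(S)$, with $x_a=1$ on $S$. The test has batches $j=0,\dots,\log_2n$. In batch $j$, each arm of $S$ that has not failed gets $2^j$ fresh pulls. Each pull of $a$ is assigned independently, to group $g$ with probability $x_{g,a}$, and the batch lasts as many rounds as the busiest group needs. Arm $a$ *fails* if its rewards $r$ in the batch satisfy $\sum(U_a-r)>\frac32n\epsilon$. An arm that never fails *passes*.

**Shrinking a set $Q$ at level $\ell$.** As long as $\mathrm{cost}_\ell(Q)>W/\ell$, the convex set
$$\mathcal K(Q)=\{\eta:\ \eta(Q)=1,\ \mathrm{cap}_\ell(\eta)\le\ell/W\}$$
is nonempty by (1). While this holds, take $\eta\in\mathcal K(Q)$ within total variation distance $e^{-\ell}/2$ of its maximum-entropy element, and apply the designated one of the following rules.

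- *Cover rule.* Among the top sets of unserved open groups, delete from $Q$ one of largest $\eta$-mass.
- *Reveal rule.* This rule uses a test whose outcomes have been kept hidden. Draw $\lceil e^{205\ell}\rceil$ arms from $\eta$ without replacement, stopping early if the support is exhausted. Reveal their outcomes and certify those that passed. Delete from $Q$ the drawn arms and all arms that are no longer pending.

The run aborts if more than $e^{2\ell}$ iterations are needed.

**Sieving with protected sets $K_0,\dots,K_I$.** Start with $Q=\emptyset$. For $i=0,\dots,I$, test $Q\cup K_i$ twice at level $\ell_i$, keeping the second outcomes hidden. Replace $Q$ by the set of pending arms that passed the first test. If $i<I$, shrink $Q$ at level $\ell_i$ with the reveal rule. If $i=I$, certify all of $Q$.

> **Algorithm 1: Col-Sieve.** Start with $R=\lambda^{3/2}L$, and stop when the horizon is reached. After an abort, double $R$ and return to line 1.
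>
> 1. Set $U_a=1$ for all $a$, and choose arbitrary leaders.
> 2. For each scale $\epsilon=\frac14,\frac18,\dots$ with $\epsilon\ge\epsilon_R$, perform the following step twice.
>    - (a) Abort if $\mathrm{cost}_{\ell_0}(\mathcal C)>W$.
>    - (b) Sieve with protected sets $\mathcal C,\emptyset,\dots,\emptyset$.
>    - (c) Let $K_0$ be the set of pending arms. For each $i<I$, obtain $K_{i+1}$ by shrinking a copy of $K_0$ at level $\ell_i$ with the cover rule. Sieve with $K_0,\dots,K_I$.
>    - (d) Each served group takes a certified arm of its top set as leader. For each pending arm $a$, decrease $U_a$ by $\epsilon$.
> 3. Play the leaders in all remaining rounds.

Each $U_a$ decreases by at most $2(\frac14+\frac18+\cdots)=1$ in a run, so $U/\epsilon$ is always a profile. Appendix D.3 gives an implementation in time polynomial in $N$ and $T$.

### 3.2 Worst-case collaborative regret bounds

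**Theorem 1.** *For every family $\{\mathcal A_g\}$, every $T\ge1$ and every $\mathcal M\in\{\mathcal M_G,\mathcal M_B,\mathcal M_S\}$,*
$$\sup_{\mathcal I\in\mathcal M}\mathrm{MaxReg}_T(\textsf{Col-Sieve};\mathcal I)\lesssim\sqrt{\log\log N}\cdot\mathcal R_T(\mathcal G;\mathcal M)+\log N\,(\log\log N)^2 .$$

As shown below, the first term dominates once $T\ge(1+|\mathcal G|/|\mathcal A|)\log^3N$. The first round alone gives $\mathcal R_T\gtrsim1$, so the theorem improves on the factor $\log^2T$ throughout the regime $\log N\lesssim\log T$ of [BG25].

A change of algorithm is necessary. On one group with two arms at distance $\sqrt{\log T/T}$, Col-UCB keeps both arms in contention with high probability and splits its pulls evenly. It therefore loses a factor of order $\sqrt{\log T}$.

We next describe the minimax value. Given a profile and $m\ge1$, call a distribution $\eta$ *$m$-light* if every arm in its support lies in the top set of an open group $g$ with $\eta(B_g)\le1/m$. Call a set of arms *flat* if $u$ is constant on it. A profile of height $H$ is *$w$-explorable* if the following two conditions hold.

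**(W1)** For every $m\ge1$, every $m$-light $\eta$ and every $\ell\ge\max(\lambda,\log m)$,
$$w\cdot\mathrm{cap}_\ell(\eta)\ge1+\log m.$$

**(W2)** For every $s\ge8$ and every flat $X\subseteq\mathcal C$ with $|X|\ge e^s$,
$$w\sum_g\Big(\tfrac1H\min(e^s,|\mathcal A_g\cap X|)+\min(e^s,|B_g\cap X|)\Big)\ge s|X|.$$

Condition (W1) reflects that making $m$ separate decisions correctly takes $\log m$ times more samples. Condition (W2) reflects that an $e^{-s}$ fraction of the arms look good by chance, and must be sampled about $s$ times more.

Let $\mathcal W(H)$ be the least $w\ge0$ for which all profiles of height at most $H$ are $w$-explorable. In particular $\mathcal W(H)=0$ for $H<4$. Set
$$V_T=\inf_{H\ge1}\Big\{\frac TH+H\,\mathcal W(H)\Big\}.$$

**Theorem 2.** *In the setting of Theorem 1,*
$$V_T\lesssim\mathcal R_T(\mathcal G;\mathcal M)\le\sup_{\mathcal I\in\mathcal M}\mathrm{MaxReg}_T(\textsf{Col-Sieve};\mathcal I)\lesssim\sqrt{\log\log N}\cdot V_T+\log N\,(\log\log N)^2 .$$

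Theorem 1 is an immediate consequence. Three examples show how $V_T$ detects logarithmic factors.

- Take $u=0$ and $\eta$ uniform on $\mathcal A$. Then $\mathrm{cap}_\ell(\eta)\le|\mathcal G|/|\mathcal A|$, so every family has $V_T\gtrsim\min(T,\sqrt{T|\mathcal A|/|\mathcal G|})$. This justifies the claim after Theorem 1.
- If the groups are disjoint and have $k$ arms each, the same $\eta$ is $|\mathcal G|$-light. Hence $V_T\gtrsim\min(T,\sqrt{kT\log|\mathcal G|})$.
- Suppose one group has $k\ge e^{16}$ arms, and each of its arms $a$ also belongs to $r$ groups $\{a,a'\}$, where the $a'$ are distinct new arms. Put the new arms at height $H$ and the others at $0$. Then (W2) with $s=\frac12\log k$ gives $V_T\gtrsim\min\big(T,(T^2\log k/r)^{1/3},k^{1/4}\sqrt T\big)$.

## 4 Proof sketch for Theorem 2

Within a step, call an arm *good* if $\mu_a>U_a-\epsilon$ and *bad* if $\mu_a<U_a-2\epsilon$. A completed step is *faulty* if it certifies a bad arm or lowers the estimate of a good one. A sieve must avoid both errors while keeping the cost at level $\ell$ of order $W/\ell$.

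Arms that pass a test by chance form a sparse random set. Condition (W2) concerns only average capacity and flat sets. A counting argument upgrades it to a bound on the cost of the entire random set.

**Lemma 3.** *Fix a $w$-explorable profile and $\ell\ge20\lambda$. Let $Z\subseteq\mathcal C$ contain each arm independently, with probability at most $e^{-203\ell}$. Then $\mathrm{cost}_\ell(Z)\lesssim w/\ell$ with probability at least $1-e^{-\ell}$.*

Suppose the set of surviving arms is expensive. By Lemma 3, $\eta$ then puts most of its mass on arms with a reasonable chance of passing the second test. By (W1), much of that mass belongs to heavy top sets, which a small random sample will serve. Only the sampled arms need a union bound.

After the first sieve, each unserved group has fewer than $L$ good top arms with high probability. In the second sieve, the arms that are not protected at the next level lie in few top sets. Few of them are good, so a small union bound again suffices.

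**Lemma 4.** *Conditionally on the past, a step is faulty with probability at most $e^{-\ell_0}$. Moreover, there is a universal $C_0\ge1$ such that a step whose profile is $w$-explorable, with $W\ge C_0w$, aborts with probability at most $8e^{-\ell_0}$.*

A step has $O(\lambda)$ levels, so reaching accuracy $\epsilon_R$ incurs regret about $\lambda W/\epsilon_R$. Our choice of $\epsilon_R$ balances this against $T\epsilon_R$. The abort rules make the bound valid even when the guess $R$ is too small.

**Lemma 5.** *For every $R\ge\lambda^{3/2}L$ and every instance in $\mathcal M_S$, the collaborative regret incurred in the first $T$ rounds of a run with guess $R$ is $O(\sqrt\lambda R)$.*

For the lower bound, we run a near-minimax strategy on random perturbations of a profile and read the required allocations off its pull counts.

**Lemma 6.** *Let $\delta=10^5\,\mathcal R_T(\mathcal G;\mathcal M_G)/T$. Every profile of height $H\le1/(10\delta)$ is $w$-explorable for some $w\lesssim\delta^2T$.*

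## 5 Conclusion

Up to an additive term independent of the horizon, the minimax collaborative regret of every grouped bandit can be described, and attained in polynomial time, within a factor $O(\sqrt{\log\log N})$. We do not know whether this factor or the additive term can be removed. Our constants are large, and our guarantees concern the worst case. It would be interesting to sharpen the instance-dependent bounds of [BG25] in the same way.

## A Proof of the collaborative regret bound on Col-Sieve

In the analysis we let the steps of a run continue beyond the horizon. We draw in advance separate rewards for every arm and every possible test, so an arm has an outcome even in a test it does not enter. All levels satisfy $\ell\ge20\lambda$, hence $\ell\ge20$ and $e^\ell\ge(\log N)^{20}$.

### A.1 Shrinking and testing

**Lemma 7.** *Let $\ell\ge20\lambda$. If every iteration of a shrinking loop deletes $\eta$-mass at least $e^{-\ell}$, the loop ends within $e^{2\ell}$ iterations. This is always the case for the cover rule applied to pending arms, if the profile is $W$-explorable.*

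*Proof.* Let $\eta^*$ maximize the entropy $\mathrm{Ent}$ on $\mathcal K(Q)$. First-order optimality gives the Pythagorean inequality [Csi75]
$$\mathrm{Ent}(\eta^*)-\mathrm{Ent}(\eta')\ge\mathrm{KL}(\eta'\,\|\,\eta^*)\qquad\text{for all }\eta'\in\mathcal K(Q).\tag{3}$$
Let $Q'$ be the set after the iteration. For $\eta'\in\mathcal K(Q')\subseteq\mathcal K(Q)$, the right side is at least $-\log\eta^*(Q')\ge\eta^*(Q\setminus Q')\ge e^{-\ell}/2$. Entropy lies in $[0,\log N]$, so there are at most $1+2e^\ell\log N\le e^{2\ell}$ iterations.

If the cover rule deleted mass less than $e^{-\ell}$, then $\eta$ would be $e^\ell$-light. Condition (W1) would give $\mathrm{cap}_\ell(\eta)>\ell/W$, contradicting $\eta\in\mathcal K(Q)$. ∎

**Lemma 8.** *In a test at level $\ell$, the outcomes of different arms are independent. A good arm fails, and a bad arm passes, with probability at most $e^{-210\ell}$. Let $\tau_a<2n$ be the number of pulls of $a$, and let $\gamma_a=(U_a-\mu_a)_+$. One can couple the test with independent standard exponentials $\xi_a$, independent of the past, so that*
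$$\tau_a\gamma_a\lesssim n\epsilon\Big(1+\min\big(H,\sqrt{\xi_a/\ell}\big)\Big),\qquad\text{and}\qquad\gamma_a\lesssim\epsilon\big(1+\sqrt{\xi_a}\big)\ \text{ if $a$ passes}.$$

*Proof.* The outcome of an arm depends only on its own rewards. Either error requires the sum of the centered rewards in some batch to deviate by $n\epsilon/2$ in a given direction. This has probability at most $\sum_j\exp(-n^2\epsilon^2/2^{j+3})\le2e^{-250\ell}$.

Let $\zeta_a\sqrt n$ be the largest positive part of these centered sums. Then $\mathbb P(\zeta_a>z)\le\min(1,\sum_{i\ge0}e^{-2^iz^2/2})\le2e^{-z^2/2}$, so we may couple with $\zeta_a\le2+2\sqrt{\xi_a}$. An arm that survives batch $j$ satisfies
$$2^j\gamma_a\le\tfrac32n\epsilon+\zeta_a\sqrt n\le n\epsilon\big(\tfrac32+\zeta_a/\sqrt\ell\big).$$
Taking $2^j=n$ proves the bound for passing arms. For the other bound, either $\tau_a=1\le n\epsilon$, or the arm survived a batch $j$ with $\tau_a<2^{j+2}$. In addition, $\tau_a\gamma_a\le2n=2n\epsilon H$. ∎

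### A.2 Proof of Lemma 3

Let $\mathcal S=\{\ell,2\ell,4\ell,\dots\}\cap[0,\log N]$. For $q\ge1$, define the monotone submodular functions
$$\phi(X)=w\,|\{g:B_g\cap X\ne\emptyset\}|,\qquad f_q(X)=w\sum_g\Big(\tfrac1H\min(q,|\mathcal A_g\cap X|)+\min\big(q,\tfrac1L|B_g\cap X|\big)\Big),$$
and write $f=f_1$.

**Step 1: flat sets.** We claim that for $s\le h$ in $\mathcal S$ and every flat $X\subseteq\mathcal C$,
$$|X|\le e^{4h}+\tfrac2h\phi(X)+\tfrac2sf_{e^s}(X).\tag{4}$$
We may assume $|X|>e^{4h}$. Let $v$ be the value of $u$ on $X$. Let $X'$ consist of the arms of $X$ that lie in some $B_g$ with $|B_g\cap X|\le Le^s$.

If $|X'|<|X|/2$, apply (W2) to $X\setminus X'$. Every top set meeting $X\setminus X'$ has $|B_g\cap X|/L>e^s$. Hence $s|X|/2\le f_{e^s}(X)$, which gives (4).

Otherwise, consider the profile $u'_a=H\mathbf 1[u_a>v]$. In $u'$, every group with $u_g^\star=v$ is open with top set $\mathcal A_g$, and such a group has $\mathcal A_g\cap X=B_g\cap X$. Since $2Le^s/|X|\le e^{-h}$, the uniform distribution on $X'$ is $e^h$-light for $u'$. Take an allocation of load at most $1$ for $u'$. A group with $u_g^\star=v$ gives $X'$ a total of at most $1$, and a group with $u_g^\star>v$ gives at most $1/H$.

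Thus (W1) *for the profile $u'$* would yield $h|X'|\le\phi(X)+f(X)$, and hence (4). To have this available, **we include it in the hypothesis of Lemmas 3 and 4**: there, "$w$-explorable" is required of $u$ and of its threshold profiles $H\mathbf 1[u>v]$, $0\le v\le H$. This costs nothing, because these lemmas are applied only in Appendix C, where all profiles of height $H$ are $w$-explorable.

**Step 2: setting aside cheap arms.** Fix $s\in\mathcal S$. Apply Lemma 7 with $W=w$ to $\mathcal C$, with no group served. It gives a set $M_s$ with $\mathrm{cost}_s(M_s)\le w/s$ such that $\mathcal C\setminus M_s$ is covered by at most $e^{2s}$ top sets. So any $X\subseteq\mathcal C\setminus M_s$ splits into at most $e^{2s}$ flat sets with distinct values of $u$. Each top set meets at most one of them, and summing (4) gives
$$|X|\le e^{6h}\mathbf 1[X\ne\emptyset]+\tfrac2h\phi(X)+\tfrac2sf_{e^{3s}}(X).$$
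By Theorem 9, the all-ones vector on any $E\subseteq\mathcal C\setminus M_s$ is a sum of three vectors, one in the polymatroid of each term. Assign each arm to a vector in which its coordinate is at least $1/3$. This partitions $E$ into sets $E'$, $Y_{s,h}$ and $Y'_{s,h}$ with
$$|E'|\le3e^{6h},\qquad\phi(X)\ge\tfrac h6|X|\ \ \forall X\subseteq Y_{s,h},\qquad f_{e^{3s}}(X)\ge\tfrac s6|X|\ \ \forall X\subseteq Y'_{s,h}.\tag{5}$$
Start with $E=\mathcal C\setminus M_s$ and $h=\max\mathcal S$. Repeat with $E'$ and $h/2$, down to $h=s$. Then $|Y_{s,h}|\le3e^{12h}$ for every $h$, and at most $3e^{6s}$ arms remain at the end.

By (5) and Theorem 9, there is an allocation covering $Y_{s,h}$ in which each group uses only its top arms in $Y_{s,h}$, with total at most $6w/h$. Therefore
$$\mathrm{cost}_\ell(Y_{s,h})\le\frac{6w}h\Big(1+\mathbb E\max_{a\in Y_{s,h}}\sqrt{\xi_a/\ell}\Big)\lesssim\frac w{\sqrt{h\ell}}.$$
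By (2), $\mathrm{cost}_\ell(M_s)\le w/\sqrt{s\ell}$. Summing geometric series, the union of all the sets $M_s$ and $Y_{s,h}$ has cost $O(w/\ell)$. Let $\mathcal C'$ be its complement in $\mathcal C$. It remains to bound the cost of $Z\cap\mathcal C'$.

**Step 3: few arms have a small marginal value.** For $F\subseteq\mathcal C'$ and $s\in\{\ell,2\ell,\dots\}$, write $f(a\mid F)=f(F\cup\{a\})-f(F)$ and
$$J(F,s)=\{a\in\mathcal C'\setminus F:\ f(a\mid F)<s/12\}.$$
We claim that
$$|J(F,s)|\le e^{7s}(1+f(F)).\tag{6}$$
This is trivial for $s>\log N$, so let $s\in\mathcal S$. For $X$ disjoint from $F$,
$$f_q(X)\le qf(F)+\sum_{a\in X}f(a\mid F).$$
Indeed, each term of $f_q(X)$ is a multiple of $\min(q,|B\cap X|/k)$ for a set $B$ and an integer $k$. If $|B\cap F|\ge k$, it is bounded by the corresponding term of $qf(F)$. Otherwise each arm of $B\cap X$ has marginal value $1/k$ in that term.

Take $X=J(F,s)\cap Y'_{s,h}$ and $q=e^{3s}$. By (5), $|X|\le12e^{3s}f(F)/s$. Summing over the at most $L$ values of $h$, and adding the at most $3e^{6s}$ remaining arms, proves (6).

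**Step 4: counting.** Call a nonempty $X\subseteq\mathcal C'$ *deficient* if $f(X)\le\ell|X|$. Let $a_1,\dots,a_k$ be any ordering of a deficient set, and put $F_i=\{a_1,\dots,a_{i-1}\}$. Let $s_i$ be the least $s\in\{\ell,2\ell,\dots\}$ with $a_i\in J(F_i,s)$. Then $s_i\le\ell+24f(a_i\mid F_i)$. The marginal values sum to $f(X)$, so $\sum_is_i\le25\ell k$.

Since $1+f(F_i)\le2\ell k$, (6) shows that the number of ordered deficient sets with a given sequence $(s_i)$ is at most
$$\prod_i2\ell k\,e^{7s_i}\le(2\ell k)^ke^{200\ell k}\prod_ie^{-s_i}.$$
Sum over $(s_i)$, using $\sum_se^{-s}\le1$, and divide by $k!$. There are at most $(2e\ell)^ke^{200\ell k}\le e^{201\ell k}$ deficient sets of size $k$. So $Z$ contains a deficient set with probability at most $\sum_{k\ge1}e^{-2\ell k}\le e^{-\ell}$.

**Step 5: the allocation.** Suppose $Z$ contains no deficient set. The constant vector $\ell$ on $Z\cap\mathcal C'$ then lies in the polymatroid of $f$. By Theorem 9, this set is covered by an allocation $\frac w\ell(y+z)$, where $z$ uses only top arms and
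$$\sum_ay_{g,a}\le1/H,\qquad\sum_az_{g,a}\le1,\qquad z_{g,a}\le1/L.$$
Clearly $\mathrm{load}_\ell(y)\le3$. Since $(1-t)^{-1}\le e^{2t}$ on $[0,\frac12]$, we have $\mathbb E\exp(\frac L2\sum_az_{g,a}\xi_a)\le e^L$ for every $g$. Hence $\mathbb E\max_g\sum_az_{g,a}\xi_a\le\frac2L(L+\log N)\le4$, and $\mathrm{load}_\ell(z)\le6$. Thus $\mathrm{cost}_\ell(Z\cap\mathcal C')\le9w/\ell$. ∎

### A.3 Proof of Lemma 4

**Bad arms are rarely certified.** At a level $\ell=\ell_i$ with $i<I$, at most $2e^{207\ell}$ outcomes are revealed. Each choice of arm is independent of the outcomes still hidden. By Lemma 8, a bad arm is certified with probability at most $2e^{-3\ell}$. The same bound holds at the last level, because $N\le e^{\ell_I}$. The total over both sieves is at most $8e^{-3\ell_0}$.

**Good arms are rarely lowered.** An arm that passes both tests at a level leaves $Q$ only by ceasing to be pending. All arms of $Q$ are certified at the last level. Consequently:

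$(\ast)$ An arm of $K_i$ that passes all tests of a sieve at levels $\ell_i,\dots,\ell_I$ is not pending after that sieve.

Good arms pass all tests of the first sieve independently, each with probability at least $1-e^{-4\ell_0}$. By $(\ast)$, except with probability $Ne^{-4\ell_0L}\le e^{-3\ell_0}$, every open group left unserved by the first sieve has fewer than $L$ good top arms. Assume this, and set $K_{I+1}=\emptyset$.

If the step does not abort, $K_0\setminus K_{i+1}$ contains at most $Le^{2\ell_i}$ good arms for each $i\le I$. For $i<I$ this holds because it is covered by at most $e^{2\ell_i}$ such top sets. For $i=I$ it holds because $N\le e^{\ell_I}$. These sets are fixed before the second sieve. So, except with probability $\sum_i2Le^{-208\ell_i}\le e^{-3\ell_0}$, for every $i$ all good arms of $K_0\setminus K_{i+1}$ pass both tests at level $\ell_i$.

Now take a good arm of $K_0$, and apply $(\ast)$ with the last $i$ such that $K_i$ contains it. The arm is not pending in line (d). Altogether, the step is faulty with probability at most $10e^{-3\ell_0}\le e^{-\ell_0}$.

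**Aborts are rare.** Assume $W\ge C_0w$. Every distribution on $\mathcal C$ is 1-light, so (W1) and (1) give $\mathrm{cost}_{\ell_0}(\mathcal C)\le w$. Thus line (a) does not abort. By Lemma 7, neither does the cover rule.

Consider a reveal loop at level $\ell$. Let $Z$ be the set of arms of $\mathcal C$ that pass the first test although their probability of passing is below $e^{-203\ell}$. Take $C_0$ large enough. By Lemma 3 and (1), except with probability $e^{-\ell}$, every $\eta$ used in the loop has $\eta(Z)\le1/4$.

Fix an iteration and an open group $g$. Suppose that $g$ is unserved and that the undrawn arms of $B_g\setminus Z$ have $\eta$-mass above $e^{-\ell}$. Then the next draw serves $g$ with conditional probability at least $e^{-204\ell}$. This state therefore persists through the whole iteration with probability at most $\exp(-e^\ell)$. Write $Q'$ for the set after the iteration. Except with probability $Ne^{2\ell}\exp(-e^\ell)\le e^{-\ell}$, every iteration ends with
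$$\eta\big((B_g\cap Q')\setminus Z\big)\le e^{-\ell}\qquad\text{for all unserved open }g.$$

Suppose that in addition $\eta(Q')>3/4$. The conditional distribution $\eta'=\eta(\cdot\mid Q'\setminus Z)$ then satisfies $\eta'\le2\eta$. All arms of $Q'$ are pending, so $\eta'$ is $(e^\ell/2)$-light. By (W1),
$$\ell/w\le\mathrm{cap}_\ell(\eta')\le2\ell/W,$$
which is false for $C_0>2$. So every iteration deletes mass at least $1/4$, and the loop does not abort by Lemma 7. The exceptional probabilities $2e^{-\ell_i}$ sum to at most $8e^{-\ell_0}$ over both sieves. ∎

### A.4 Proof of Lemma 5

We show that the regret is $O(T\epsilon_R)$.

**An invariant.** Let $\kappa$ equal $4\epsilon$, $3\epsilon$ and $2\epsilon$ before, between and after the two steps at scale $\epsilon$. Until a faulty step is completed, we claim that $\mu\le U$ and that each group satisfies
$$\mu_{b_g}\ge\max_{a\in\mathcal A_g}U_a-\kappa\qquad\text{or}\qquad\mu_{b_g}>U_a\ \ \forall a\in\mathcal A_g\setminus\{b_g\}.\tag{7}$$
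This holds initially, when $\kappa=1$. A step that lowers no good arm preserves $\mu\le U$.

The second alternative in (7) implies $B_g=\{b_g\}$, so the leader does not change and this alternative persists. For a closed group, the first alternative implies the second. If an open group is served, its new leader satisfies the first alternative with $2\epsilon$ in place of $\kappa$. If it is not served, $\max_{\mathcal A_g}U$ decreases by $\epsilon$. This proves the claim.

In particular, leaders have gap at most $4\epsilon$, and the top arm of a closed group is optimal for it.

If the first faulty step has scale $\epsilon'$, then $U$ decreases by at most $4\epsilon'$ from the start of that step onward. So $\mu\le U+4\epsilon'$ for the rest of the run.

**Total price of the tests.** Define the *price* of a test as $\nu=n\epsilon\,\mathrm{cost}_\ell(S)\lesssim\ell\,\mathrm{cost}_\ell(S)/\epsilon$. A set tested at level $\ell_0$ has cost at most $W$. By (2), a set tested at level $\ell_{i+1}$ has cost at most $2W/\ell_i$. A step has $O(\lambda)$ tests, so on every sample path
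$$\sum_{\text{tests}}\nu\lesssim\sum_{\text{scales }\epsilon}\frac{W(\lambda+\log(\epsilon/\epsilon_R))}\epsilon\lesssim\frac{W\lambda}{\epsilon_R}=T\epsilon_R.\tag{8}$$

**Pulls made for tests.** For each test, let $\Phi=\max_g\sum_ax_{g,a}\tau_a\Delta_{g,a}$. By Lemma 10, the collaborative regret of all test pulls is at most $2\,\mathbb E\sum\Phi+L$.

While the invariant holds, $\Delta_{g,a}\le\chi_{g,a}(\epsilon d_{g,a}+\gamma_a)$. Also
$$\min\big(H,\sqrt{\xi_a/\ell}\big)\le\min\big(D,\sqrt{\xi_a/\ell}\big)+\max_b(\xi_b-L)_+,$$
and the last term has mean at most $1$. Lemma 8 and the definition of the load now give $\mathbb E[\Phi\mid\text{past}]\lesssim\nu$. By (8), these tests contribute $O(T\epsilon_R)$.

After a first faulty step at scale $\epsilon'$, we instead have $\Delta_{g,a}\le4\epsilon'+\epsilon d_{g,a}+\gamma_a$. This gives $\mathbb E[\Phi\mid\text{past}]\lesssim\nu L\epsilon'/\epsilon_R$. By (8), the later tests contribute $O(TL\epsilon')$ in conditional expectation.

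**Leaders while the invariant holds.** In batch $j$, each group is assigned at most $2^j\mathrm{cost}_\ell(S)$ pulls in expectation. By Lemma 10, a test lasts at most $4\nu/\epsilon+L\log_2(2n)$ rounds in expectation. During it, the leaders incur regret $O(\nu+\epsilon L\log n)$.

A nonempty set is tested only if line (a) is passed with $\mathcal C\neq\emptyset$. This requires $1/N\le W$, and hence $1/\epsilon_R\le NR$. All levels are then $O(\log(NR))$, so $\log n\lesssim\log(1/\epsilon)+\log\log(NR)$. Since $R\ge\lambda^{3/2}L$,
$$\sum_{\text{tests}}\epsilon L\log n\lesssim\lambda L\log\log(NR)\lesssim\lambda^2L+\lambda\log R\lesssim\sqrt\lambda R=T\epsilon_R.$$
If no step is faulty, line 3 adds at most $4T\epsilon_R$.

**Leaders after a fault.** Suppose the first faulty step has scale $\epsilon'$. A leader chosen before that step has gap at most $4\epsilon'$. Any later leader $a$ passed a test as a top arm of its group, so its gap is at most $4\epsilon'+\gamma_a$, with $\gamma_a$ taken at that test. By Lemma 8, all these gaps are bounded by a constant times
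$$\epsilon'+\sum_{\text{tests at scales }\epsilon\le\epsilon'}\epsilon\max_a\sqrt{\xi_a}.$$
This variable has root mean square $O(\epsilon'\lambda\sqrt L)=O(L\epsilon')$.

We count leader pulls for at most $T$ rounds. By Cauchy–Schwarz and Lemma 4, the expected regret after a first fault, from leaders and tests together, is at most a constant times
$$\sum_{\text{scales }\epsilon'}TL\epsilon'\,e^{-\ell_0/2}=\sum_{\text{scales }\epsilon'}\frac{TL\epsilon'}{(\log N)^{10}}\Big(\frac{\epsilon_R}{\epsilon'}\Big)^{10}\lesssim T\epsilon_R.\qquad∎$$

## B Proofs of the lower bounds on the collaborative regret

We prove Lemma 6. Let $\beta=10^{-5}$, and fix a strategy with $\mathrm{MaxReg}_T\le2\beta\delta T$ on all of $\mathcal M_G$. On every such instance, the event
$$\Omega=\Big\{\max_g\mathrm{Reg}_{g,T}<\delta T/2\Big\}$$
has probability at least $1-4\beta$. Let $n_{g,a}$ be the number of pulls of $a$ by $g$, and let $n_a=\sum_gn_{g,a}$. We order pulls by round and then by group. The $i$-th pull of an arm returns the $i$-th entry of a reward sequence drawn in advance. Fix a profile $u$ of height $H\le1/(10\delta)$, and note that $\delta\le1/40$.

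### B.1 Condition (W1)

Let $\eta$ be $m$-light. For each $a$ in its support, let $g(a)$ be a group as in the definition. Let $\ell\ge\max(\lambda,\log m)$ and $s=(1+\log m)/4\le\ell$. It suffices to construct an allocation $\bar x$ with
$$\sum_a\eta_a\bar x_a\ge\frac1{200},\qquad\mathrm{load}_\ell(\bar x)\lesssim\frac{\delta^2T}s.\tag{9}$$

**The prior.** Choose a residue class modulo 5 such that the set $S$ of arms in the support with $u_a$ in this class has $\eta(S)\ge1/5$. Round every coordinate of $u$ up to this class, and call the result $\bar u$. We use the Gaussian instance with means
$$\mu_a=\tfrac12+\delta(\bar u_a+\theta_a)\in[0,1].$$
Here $\theta_a=0$ outside $S$. Independently for each $a\in S$,
$$\mathbb P(\theta_a=1)=\frac{m\eta_a}4,\qquad\mathbb P(\theta_a=-1)=\frac14,\qquad\mathbb P(\theta_a=-k)=\frac1{4D^2}\quad(2\le k\le D).$$
The remaining probability goes to $\theta_a=0$. It is at least $1/4$, since $m\eta_a\le1$.

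Let $\mathcal H$ be the full history, including the random seed of the strategy. The likelihood factorizes over arms, so the $\theta_a$ are independent given $\mathcal H$. Write $p_a(k)=\mathbb P(\theta_a=k\mid\mathcal H)$.

Call $a\in S$ *pivotal* if $\max_{b\in\mathcal A_{g(a)}\setminus\{a\}}(\bar u_b+\theta_b)=\bar u_a$. This does not depend on $\theta_a$. Since $g(a)$ is open, it has an arm $b\ne a$ with $\bar u_b=\bar u_a$. Arm $a$ is pivotal whenever $\theta_b=0$ and no arm of $B_{g(a)}\setminus\{a,b\}$ has $\theta=1$. By lightness, this has probability at least $\frac14\cdot\frac34$.

**A switching argument.** Fix the history. Say that $a$ is *missed* in $\theta$ if it is pivotal, $\theta_a=1$, and $n_{g(a),a}\le T/2$. If any arm is missed, $\Omega$ fails.

Suppose that $\Omega$ holds for $\theta$, and that $a$ is pivotal with $\theta_a=-1$. Then $n_{g(a),a}<T/2$. So $a$ is missed in the vector $\theta^a$ obtained by changing $\theta_a$ to $1$.

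No other arm $a'$ is missed in $\theta^a$. Indeed, if $a'$ is pivotal in $\theta^a$ and $a\in\mathcal A_{g(a')}$, then $\bar u_a+1\le\bar u_{a'}$, and the inequality is strict by the congruence modulo 5. In every case, then, $a'$ would also be pivotal and missed in $\theta$, contradicting $\Omega$.

Thus $(\theta,a)\mapsto\theta^a$ is an injection into the vectors for which $\Omega$ fails. Summing posterior probabilities and averaging over the history gives
$$\mathbb E\Big[\mathbf 1_\Omega\sum_{a\text{ pivotal},\ \theta_a=-1}\frac{p_a(1)}{p_a(-1)}\Big]\le\mathbb P(\Omega^c)\le4\beta.\tag{10}$$

**Many arms are well sampled.** Let $\Sigma_a(n)$ be the sum of the first $n$ centered rewards of $a$. Call $a$ *typical* if $|\delta\Sigma_a(n)|\le\delta^2n+1$ for all $n$. This event is independent of $\theta$. By the maximal inequality for the martingales $\exp(\pm2\delta\Sigma_a(n)-2\delta^2n)$, it has probability at least $1-2e^{-2}>0.72$.

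Put $s_a=\delta^2n_a$. If $a$ is typical and $\theta_a=-1$, the likelihood ratio of the value $-1+t$ to the value $-1$ is
$$\exp\big(t\delta\Sigma_a(n_a)-t^2s_a/2\big)\ge\exp\big(-|t|(s_a+1)-t^2s_a/2\big).\tag{11}$$
With $t=2$ this gives $p_a(1)/p_a(-1)\ge m\eta_ae^{-4s_a-2}$, which is at least $e^{-3}\eta_a$ when $s_a<s$. By (10), the pivotal typical arms with $\theta_a=-1$ and $s_a<s$ have expected $\eta$-mass at most $4e^3\beta$ on $\Omega$. Moreover, $\mathbb P(\theta_a=-1,\ p_a(-1)<\beta)\le\beta$.

Define the $\mathcal H$-measurable set
$$Y=\Big\{a\in S:\ s_a\ge s,\ \ p_a(-k)\ge\beta D^{-2}e^{-2k^2(s_a+1)}\text{ for }2\le k\le D\Big\}.$$
By (11), it contains every typical arm with $\theta_a=-1$, $s_a\ge s$ and $p_a(-1)\ge\beta$. Therefore
$$\mathbb E\,\eta(Y)\ge\tfrac15\cdot\tfrac3{16}\cdot\tfrac14\cdot0.72-(4+4e^3+1)\beta\ge\tfrac1{200}.$$
Set $x_{g,a}=n_{g,a}/n_a=\delta^2n_{g,a}/s_a$ for $a\in Y$, and $x_{g,a}=0$ otherwise. Then $\bar x=\mathbb E x$ satisfies the first half of (9).

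**Posterior uncertainty dominates the noise in the load.** Let $k_a=\max(1,-\theta_a)$. Since $D\le L$, there is a universal $C$ such that
$$\mathbb P(k_a\ge k\mid\mathcal H)\ge e^{-Ck^2(s_a+\lambda)}\qquad(a\in Y,\ 1\le k\le D).$$
Given $\mathcal H$, we can therefore couple the $k_a$ with independent standard exponentials so that $2k_a\ge\min\big(D,\sqrt{\xi_a/(C(s_a+\lambda))}\big)$ on $Y$. On $Y$ we also have $(s_a+\lambda)/\ell\le2s_a/s$ and $s_a/s\ge1$. Hence $\min(D,\sqrt{\xi_a/\ell})\lesssim k_as_a/s$, and
$$x_{g,a}\Big(1+d_{g,a}+\chi_{g,a}\min\big(D,\sqrt{\xi_a/\ell}\big)\Big)\lesssim\frac{\delta^2}s\,n_{g,a}\big(1+d_{g,a}+\chi_{g,a}k_a\big).\tag{12}$$

In each group, fix two *reference arms* with the largest values of $u$. Call the group *reliable* if both reference arms $b$ have $\mathbb P(\theta_b\ge-1\mid\mathcal H)\ge1/2$. By Markov's inequality, a group is unreliable with probability at most $1/D$. Split $x=x^{\rm r}+x^{\rm u}$ according to whether the group is reliable or unreliable.

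**Reliable groups.** Obtain $\theta'$ from $\theta$ by resampling each coordinate from its posterior, independently with probability $1/2$. Then $(\theta',\mathcal H)$ has the same law as $(\theta,\mathcal H)$.

Let $g$ be reliable, and let $a\in S\cap\mathcal A_g$ have $\chi_{g,a}=1$. Some reference arm $b\ne a$ has $\bar u_b\ge u_g^\star$. This is clear if $d_{g,a}>0$. If $d_{g,a}=0$, then $g$ is open and both reference arms round up to $u_g^\star$. Given $(\theta,\mathcal H)$, we have $\theta'_a=\theta_a$ and $\theta'_b\ge-1$ with probability at least $1/8$. On this event, the gap under $\theta'$ satisfies $\Delta'_{g,a}\ge\delta(d_{g,a}+k_a-3)$. Gaps are nonnegative, so
$$d_{g,a}+\chi_{g,a}k_a\le3+\frac8\delta\,\mathbb E[\Delta'_{g,a}\mid\theta,\mathcal H].$$
This also holds when $\chi_{g,a}=0$, since the left side is then zero. Multiply by $n_{g,a}$, sum over $a\in S\cap\mathcal A_g$, and use (12) and convexity. This gives
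$$\mathrm{load}_\ell(\mathbb Ex^{\rm r})\le\mathbb E\,\mathrm{load}_\ell(x^{\rm r})\lesssim\frac{\delta^2}s\Big(4T+\frac8\delta\,\mathbb E\max_g\sum_an_{g,a}\Delta'_{g,a}\Big)\le\frac{5\delta^2T}s.$$

**Unreliable groups.** For $a\in S$ we always have $d_{g,a}\le\Delta_{g,a}/\delta+D+1$. Bounding the noise term by $D$ gives
$$\mathrm{load}_\ell(\mathbb Ex^{\rm u})\le\frac{\delta^2}s\max_g\Big(\frac{\mathbb E\,\mathrm{Reg}_{g,T}}\delta+(2D+2)T\,\mathbb P(g\text{ unreliable})\Big)\le\frac{5\delta^2T}s.$$
Adding the two bounds proves (9), and hence (W1). ∎

### B.2 Condition (W2)

Let $X\subseteq\mathcal C$ be flat with value $v$, where $|X|\ge e^s$ and $s\ge8$. For each $a\in X$, choose a group $g(a)$ with $a\in B_{g(a)}$, and another arm $b(a)$ of that group. Split the arms into two parts at random, and keep those $a\in X$ that fall in the first part while $b(a)$ falls in the second. This shows that some $X_0\subseteq X$ with $|X_0|\ge|X|/4$ has $b(a)\notin X_0$ for all $a\in X_0$.

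Under the Gaussian instance $\mathbb P_0$, arms with $u_a>v$ have mean $1$, arms of $X_0$ have mean $\frac14-\delta$, and all other arms have mean $\frac14$. For $a\in X_0$, the instance $\mathbb P_a$ raises the mean of $a$ to $\frac14+\delta$.

Let $n_0=\lfloor s/(8\delta^2)\rfloor\ge s/(16\delta^2)$. Suppose an event $F$ depends on the rewards of $a$ only through the first $n_0$ of them. The likelihood ratio of those rewards has second moment $e^{4\delta^2n_0}\le e^{s/2}$ under $\mathbb P_0$. By Cauchy–Schwarz,
$$\mathbb P_0(F)\ge e^{-s/2}\,\mathbb P_a(F)^2.\tag{13}$$

Set $t_g=T/H$ if $u_g^\star>v$, and $t_g=T$ otherwise. Let $E_a$ be the event that every group $g$ makes at most $t_g$ pulls in $X_0$, and that $a$ is the unique arm of $X_0$ with $n_{g(a),a}>T/2$. Under $\mathbb P_a$, the event $\Omega$ implies $E_a$, for three reasons:

- A group with $u_g^\star>v$ pays at least $1/2$ per pull in $X_0$, so it makes fewer than $\delta T\le T/H$ such pulls.
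- Group $g(a)$ pays at least $\delta$ whenever it does not pull $a$.
- For $a'\in X_0\setminus\{a\}$, group $g(a')$ pays at least $\delta$ whenever it pulls $a'$.

Hence $\mathbb P_a(E_a)\ge0.99$.

The events $E_a$ are disjoint. By (13), at most $5e^{s/2}\le|X|/8$ arms can have $\mathbb P_a(E_a,\ n_a\le n_0)\ge0.49$. So there is a set $X_1\subseteq X_0$ of at least $|X|/8$ arms with $\mathbb P_a(E_a,\ n_a>n_0)\ge1/2$.

For $a\in X_1$, let $F_a$ be the event that $a$ receives an $n_0$-th pull and that, up to and including this pull, no group $g$ has made more than $t_g$ pulls in $X_0$. Then $\mathbb P_a(F_a)\ge1/2$, and (13) gives $\mathbb P_0(F_a)\ge e^{-s}$.

Let $m_{g,a}$ be the number of the first $n_0$ pulls of $a$ that are made by $g$, and put $z_{g,a}=\mathbb E_0[m_{g,a}\mid F_a]$. Then $\sum_gz_{g,a}=n_0$ and $z_{g,a}\le t_g$. Considering the last pull at which any of the events $F_a$ is realized shows that $\sum_{a\in X_1}m_{g,a}\mathbf 1_{F_a}\le t_g$. Hence $\sum_{a\in X_1}z_{g,a}\le e^st_g$. Consequently,
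$$\frac{s|X|}{128\,\delta^2}\le n_0|X_1|\le\sum_gt_g\min(e^s,|\mathcal A_g\cap X|).$$
A group with $u_g^\star\le v$ has $\mathcal A_g\cap X=B_g\cap X$. So (W2) holds with $w=128\,\delta^2T$. This completes the proof of Lemma 6. ∎

## C Proof of the minimax collaborative regret bounds

We prove Theorem 2. Its middle inequality holds by definition.

**Upper bound.** Choose $H_*\ge1$ with $T/H_*+H_*\mathcal W(H_*)\le2V_T$, and let $w=\mathcal W(H_*)$. Consider a run with $R\ge2C_0V_T$. Every step has height $1/\epsilon\le T/R\le H_*$, so all profiles of that height, including the threshold profiles, are $w$-explorable. Moreover,
$$W=\frac{R^2}T\ge\frac{C_0^2}T\cdot\frac T{H_*}\cdot H_*\mathcal W(H_*)\ge C_0w.$$
By Lemma 4, the run aborts with probability at most $\sum_{\text{steps}}8e^{-\ell_0}\le32e^{-20}<1/4$.

Runs use fresh samples, and by Lemma 5 each contributes $O(\sqrt\lambda R)$ given that it starts. The guesses double, while beyond $2C_0V_T$ the probability of starting another run falls by a factor of at least $4$ each time. The total is therefore
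$$O\big(\sqrt\lambda\,(V_T+\lambda^{3/2}L)\big)=O\big(\sqrt\lambda\,V_T+\lambda^2\log N\big).$$

**Lower bound.** Take $\delta$ as in Lemma 6 and $H=1/(10\delta)$. If $H\ge4$, the lemma gives $V_T\le T/H+H\mathcal W(H)\lesssim\delta T$. If $H<4$, then $V_T\le T\le40\delta T$. In both cases $V_T\lesssim\mathcal R_T(\mathcal G;\mathcal M_G)\le\mathcal R_T(\mathcal G;\mathcal M_S)$.

A strategy for Bernoulli rewards can be run on a Gaussian instance by replacing each reward $r$ with $\mathbf 1[r>\frac12]$. This maps a mean $\mu$ to $\mathbb P(\mathcal N(\mu,1)>\frac12)$, whose derivative exceeds $1/3$ on $[0,1]$. Each Gaussian gap is thus at most three times the corresponding Bernoulli gap. Hence $\mathcal R_T(\mathcal G;\mathcal M_G)\le3\,\mathcal R_T(\mathcal G;\mathcal M_B)$. ∎

## D Helper results

### D.1 Sums of polymatroids

Let $f$ be a nondecreasing submodular function on a finite set $E$, with $f(\emptyset)=0$. Its polymatroid is $P(f)=\{y\in\mathbb R_+^E:\ y(X)\le f(X)\ \forall X\subseteq E\}$.

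**Theorem 9** ([McD75]; see [Sch03, Chapter 44]). *For such functions $f_1,\dots,f_k$ on $E$, we have $P(f_1+\dots+f_k)=P(f_1)+\dots+P(f_k)$.*

### D.2 Concentration inequalities

For $k$ standard exponentials we use $\mathbb E\max_a\xi_a\le1+\log k$ and $\mathbb E\max_a(\xi_a-L)_+\le ke^{-L}$. We also use the following standard bound.

**Lemma 10.** *For each $g\in\mathcal G$, let $(X_{g,j})_j$ be a finite adapted sequence in $[0,1]$ with conditional means $m_{g,j}$. Then*
$$\mathbb E\max_g\sum_jX_{g,j}\le2\,\mathbb E\max_g\sum_jm_{g,j}+L.$$

*Proof.* Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E\exp\sum_j(X_{g,j}-2m_{g,j})\le1$ for each $g$. Jensen's inequality then gives $\mathbb E\max_g\sum_j(X_{g,j}-2m_{g,j})\le\log|\mathcal G|$. ∎

### D.3 Polynomial-time implementation

A run with $R\ge T$ has no steps and never aborts, so the total number of steps and levels is polynomial in $\log(NT)$. For each step and level, replace the expectation defining the load by an average over fresh samples of $\xi$.

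Consider the allocations with $\max_g\sum_ax_{g,a}=1$. On them, the integrand lies in $[1,3H]$ and is $3H$-Lipschitz in the corresponding norm. The dimension is at most $N^2$, and $H\le T$. By Hoeffding's inequality and a net argument, $\mathrm{poly}(N,T)$ samples make all the empirical loads uniformly accurate within a factor $2$, except with probability $1/T$. The exceptional event adds at most $1$ to the regret.

Identity (1) and the entropy argument hold for the empirical load itself. In Appendices A.1, A.3 and A.4, each remaining comparison loses at most a constant factor, which is absorbed by enlarging $C_0$ and the implied constants. Lemma 3 concerns the true load and is unchanged.

With the empirical load, $\mathrm{cost}_\ell$ and $\mathrm{cap}_\ell$ are linear programs of polynomial size. So $\mathcal K(Q)$ is a polytope with a polynomial-time separation oracle, and its entropy can be maximized to additive accuracy $e^{-2\ell}/2$ by convex programming. This takes polynomial time, because shrinking occurs only at levels $\ell<\log N$. By (3) and Pinsker's inequality, the resulting $\eta$ is within total variation distance $e^{-\ell}/2$ of the maximizer, as required. Finally, a shrinking loop has at most $N^2$ iterations, and each of them draws at most $N$ arms.
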